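# Certified approximation of monotone functions at any confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm evaluates an unknown non-decreasing function $f:[0,1]\to[0,1]$ at points of its choice, and must stop with an approximation whose $L^p(\mu)$ error is at most $\varepsilon$. For deterministic algorithms, Gaillard, Gerchinovitz and de Montbrun showed that the cost of each $f$ is, up to logarithms, the number of boxes of *total* area $\varepsilon$ needed to cover its graph. We ask what $f$ costs when the guarantee may fail with probability $\delta$. Up to absolute constants, the answer is the smaller of that number and the number of boxes of *individual* area $\varepsilon/\log^{1/p}(1/\delta)$. This many evaluations suffice to check any approximate guess of $f$, with no logarithmic overhead. It follows that, on every class of monotone functions, the cost of a certified approximation is the cost of an uncertified one plus this covering number, up to constant factors in cost and accuracy. Although randomization does not improve the worst-case rate $1/\varepsilon$, a single randomized algorithm certifies every fixed monotone function with $o(1/\varepsilon)$ evaluations. The same algorithm is optimal on piecewise-smooth functions with $D$ singularities, where the exact rate is $\min\{1/\varepsilon,\ ((D+\log(1/\delta))/\varepsilon^p)^{1/(p+1)}\}$.

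## 1 Introduction

Let $\mathcal M$ be the set of non-decreasing functions $f:[0,1]\to[0,1]$. Fix a real $p\ge1$ and a known probability measure $\mu$ on $[0,1]$, and write $\|\cdot\|_p$ for the $L^p(\mu)$ norm. A learner who knows only that $f\in\mathcal M$ wants to approximate $f$ within $\varepsilon$, and to know when this has been achieved.

Gaillard, Gerchinovitz and de Montbrun [1] determined the cost of this task for each $f$, up to logarithmic factors, when the learner is deterministic. In the worst case over $f$, randomization brings nothing [2]. We ask whether this remains true function by function. *How many evaluations does a given $f$ require if the guarantee is allowed to fail with probability $\delta$?*

***Online protocol.*** An algorithm draws a random seed and then evaluates $f$ at points $x_1,x_2,\dots$. Each point, the decision to stop, and the output $\hat f:[0,1]\to[0,1]$ are measurable functions of the seed and of the past observations. We denote by $\tau\ge1$ the number of evaluations.

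***Learning goal: few evaluations with a guarantee at level $\delta$.*** Throughout, $\varepsilon\in(0,1]$ and $\delta\in[0,1/4]$. An algorithm is *$(\varepsilon,\delta)$-certified* if, for **every** $f\in\mathcal M$, it stops almost surely and
$$\mathbb P_f\big(\|\hat f-f\|_p>\varepsilon\big)\le\delta .$$
Under this constraint we want $\mathbb E_f[\tau]$ to be small. We set $k_\delta=\lfloor\ln(1/\delta)\rfloor\ge1$, with $k_0=\infty$.

***Main intuitions and informal presentation of the results.*** Take $p=1$ and the Lebesgue measure. The observations confine the graph of $f$ to a chain of boxes. A deterministic learner must make their total area of order $\varepsilon$, which takes about $1/\varepsilon$ evaluations for $f(x)=x$.

Suppose instead that each box has area at most $\varepsilon/k$. For $f(x)=x$ this takes only about $\sqrt{k/\varepsilon}$ evaluations. An error of size $\varepsilon$ must then be spread over at least $k$ boxes, and one random point per box misses it with probability at most $e^{-k}$. We show that the better of these two strategies, with $k=k_\delta$, is optimal for every $f$.

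The harder question is how to obtain the small boxes. Bisection loses a logarithmic factor. An accurate guess $g$ of $f$ does not supply them either, because functions at distance less than $\varepsilon$ can have very different covering numbers. We use a splitting rule guided by $g$, in which every split can be charged either to a node of an optimal cover of $f$ or to a new portion of the error $\|f-g\|_p^p$.

### 1.1 Contributions and outline of the paper

The results are expressed through a covering number $\mathcal R_p(f,\varepsilon,k_\delta)$, defined in (1) below.

- In Section 2 we prove that every certified algorithm needs $\mathcal R_p(f,\varepsilon,k_\delta)/128$ evaluations in expectation, on every $f$ (Theorem 1).
- In Section 3 we introduce AuditBox. It receives an arbitrary guess $g$, always stops within $O(\mathcal R_p(f,\varepsilon,k_\delta))$ evaluations, and returns a certified approximation if the guess is accurate (Theorem 2).

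Section 4 draws the consequences.

- *Arbitrary classes.* On every $\mathcal F\subseteq\mathcal M$, the certified complexity splits into the uncertified complexity plus $\sup_{\mathcal F}\mathcal R_p$ (Theorem 3). In particular, $\mathcal R_p$ is the optimal cost of each $f$, up to constants independent of $f,\mu,p,\varepsilon$ and $\delta$. The splitting appears to be new for deterministic algorithms as well.
- *No prior knowledge.* For fixed $\delta>0$, one certified algorithm has $\mathbb E_f[\tau]=o(1/\varepsilon)$ for every $f\in\mathcal M$ (Theorem 4). Under the Lebesgue measure, no deterministic algorithm achieves this on any $f$ whose derivative is nonzero on a set of positive measure.
- *Piecewise-regular functions.* We find the exact joint dependence on $\varepsilon$, $\delta$ and the number of singularities (Theorem 5). The rate that [1] reaches up to logarithms and without a certificate is reached here with a certificate and without logarithms.
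- *Integration.* Function by function, certifying the integral is as costly as certifying the whole function in $L^1$ (Corollary 2).

### 1.2 Important definitions and notation

We describe the box-covers of [1] by their nodes. A *cover* of size $n$ is a sequence $0=c_0<\dots<c_n=1$, and its *cells* are the open intervals $(c_{i-1},c_i)$. The *mass* of an interval $(u,v)$ is
$$m_f(u,v)=\mu\big((u,v)\big)\,\big(f(v^-)-f(u^+)\big)^p ,$$
where $f(u^+)$ and $f(v^-)$ are one-sided limits. This is the $p$-th power of the generalized area of the smallest box containing the graph of $f$ above $(u,v)$. The two covering numbers of [1] are:

- $\mathcal N_p(f,\varepsilon)$, the least size of a cover whose masses sum to at most $\varepsilon^p$;
- $\mathcal N'_p(f,\varepsilon)$, the least size of a cover in which each mass is at most $\varepsilon^p$.

The second one serves in [1] only as a tool in the proofs. For real $k\ge1$ we set
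$$\mathcal R_p(f,\varepsilon,k)=\min\big\{\mathcal N_p(f,\varepsilon),\ \mathcal N'_p(f,\varepsilon k^{-1/p})\big\},\qquad \mathcal R_p(f,\varepsilon,\infty)=\mathcal N_p(f,\varepsilon).\tag{1}$$
We also write
$$\Phi(\varepsilon,k)=\min\big\{1/\varepsilon,\ (k/\varepsilon^p)^{1/(p+1)}\big\},\qquad \mathcal J(f)=\int_0^1f'(x)^{p/(p+1)}\,dx .$$
The following facts are proved in Appendix A.

**Lemma 1.** *Let $f\in\mathcal M$, let $j\ge1$ be an integer and let $k\ge1$ be real. Write $R=\mathcal R_p(f,\varepsilon,k)$.*

1. *For all $e>0$, $\mathcal N_p(f,e/j)\le j\,\mathcal N_p(f,e)$ and $\mathcal N'_p(f,e/j)\le j\,\mathcal N'_p(f,e)$. Hence $\mathcal R_p(f,\varepsilon,jk)\le jR$.*
2. *$\mathcal N'_p(f,\varepsilon k^{-1/p})\le\mathcal N_p(f,\varepsilon)+k$.*
3. *$R\le4\Phi(\varepsilon,k)$. If $\mu$ is the Lebesgue measure, then $R\ge\mathcal J(f)^2\,\Phi(\varepsilon,k)$. Both bounds also hold for $k=\infty$.*
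4. *$\mathcal N_p(f,\varepsilon)\le R\,\lceil(R/k)^{1/p}\rceil$.*

### 1.3 Related works

Worst-case rates for monotone functions are classical. For integration, the rate is $1/\varepsilon$ for deterministic methods (Kiefer [3]) and $\varepsilon^{-2/3}$ for adaptive randomized ones (Novak [4]). For $L^1$ approximation it is $1/\varepsilon$ in both settings [2, Theorem 2.1]. The $f$-dependent bounds of [1] are a lower bound $\mathcal N_p(f,2\varepsilon)-1$ for deterministic algorithms, and an upper bound of order $p^2\log^2(2/\varepsilon)\,\mathcal N_p(f,\varepsilon)$ for the GreedyBox algorithm.

The closest work on randomization is that of Baran, Demaine and Katz [5], who integrate Lipschitz functions at a constant confidence level. They compare an algorithm with the best deterministic and the best randomized algorithm tuned to the instance. They show that the randomized optimum can be quadratically smaller than the deterministic cost, and they give an optimally competitive algorithm. Two ideas used below are already present there: lower bounds from disjoint intervals of large uncertainty, and adaptive subdivision followed by random sampling, which also appears in [4]. Our additions are the formula (1) for all $p$, $\mu$ and $\delta$, and the verification of an inexact guess at the same cost, on which Theorem 3 rests.

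Kunsch and Rudolf [6] determine the worst-case dependence on $\delta$ for integration on Sobolev balls, where the deterministic rate likewise takes over for very small $\delta$. Our lower bounds use sparse random perturbations in the manner of their Lemma 2.2, following Bakhvalov's averaging method.

In Boolean query complexity, the optimal cost of a single input is Aaronson's randomized certificate complexity [7]. Accepting inexact guesses is the requirement of tolerant testing [8]. Theorem 3 has a statistical counterpart in honest confidence sets, whose size is governed by an estimation rate and a testing rate [9]. Finally, the partitions of Section 4.2 are of the type introduced by Birman and Solomyak [10], and little-$o$ rates for individual functions are familiar in nonlinear approximation [11]. The point of Theorem 4 is that a valid stopping rule can benefit from them.

## 2 Lower bound

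The bound below holds for all functions simultaneously, even for an algorithm designed with a particular $f$ in mind.

**Theorem 1.** *Every $(\varepsilon,\delta)$-certified algorithm satisfies, for all $f\in\mathcal M$,*
$$\mathbb E_f[\tau]\ \ge\ \tfrac1{128}\,\mathcal R_p(f,\varepsilon,k_\delta).$$

For $\delta=0$ this extends [1, Theorem 1], up to the constant, to randomized algorithms that never err.

*Proof.* Fix $f$. Write $R=\mathcal R_p(f,\varepsilon,k_\delta)$ and $T=\mathbb E_f[\tau]$, which we may assume finite. For integers $r\ge1$, let $n_r=\mathcal N'_p(f,2\varepsilon r^{-1/p})$.

*Step 1.* We show that
$$r\le k_\delta\ \text{ and }\ n_r\ge4r\quad\Longrightarrow\quad T\ge\tfrac16\lfloor n_r/2\rfloor.\tag{2}$$
Take a cover $(c_i)$ attaining $n_r$, and let $M=\lfloor n_r/2\rfloor\ge2r$. The intervals $J_i=(c_{2i-2},c_{2i})$, $1\le i\le M$, are disjoint. Each has mass greater than $(2\varepsilon)^p/r$, since otherwise the node $c_{2i-1}$ could be deleted.

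Let $S\subseteq\{1,\dots,M\}$ have $r$ elements. Define $f_S^-$ and $f_S^+$ by replacing $f$ on each $J_i$, $i\in S$, with the constants $f(c_{2i-2}^+)$ and $f(c_{2i}^-)$ respectively. Both functions lie in $\mathcal M$, and $\|f_S^+-f_S^-\|_p>2\varepsilon$.

Let $E_S$ be the set of seeds for which the run on $f$ stops without visiting any $J_i$ with $i\in S$. For such a seed, the runs on $f_S^-$ and $f_S^+$ give the same output, which is more than $\varepsilon$ away from one of the two. Hence $\mathbb P(E_S)\le2\delta$.

Now draw $S$ uniformly, independently of the seed. If the run on $f$ visits $V\le\tau$ of the intervals, then $S$ avoids them with probability
$$\prod_{i=0}^{r-1}\Big(1-\frac V{M-i}\Big)_+\ \ge\ \Big(1-\frac{2\tau}M\Big)_+^r .$$
Jensen's inequality gives $(1-2T/M)_+^r\le2\delta\le\sqrt\delta\le e^{-r/2}$. Therefore $T\ge(1-e^{-1/2})M/2\ge M/6$, which is (2).

*Step 2.* Suppose first that $n_r\ge4r$ for all $r\le k_\delta$. Since $T$ is finite, (2) forces $k_\delta<\infty$. Lemma 1(1) gives $n_{k_\delta}\ge R/2$, so (2) yields $R\le24T+2$.

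Otherwise, let $r\le k_\delta$ be the smallest integer with $n_r<4r$. Then $T\ge(r-1)/3$, trivially if $r=1$ and by (2) applied to $r-1$ if $r\ge2$. A cover attaining $n_r$ has total mass at most $4(2\varepsilon)^p\le(8\varepsilon)^p$. By Lemma 1(1),
$$R\le\mathcal N_p(f,\varepsilon)\le8\,\mathcal N_p(f,8\varepsilon)\le32r\le96T+32 .$$
In both cases $R\le128T$, because $T\ge1$. ∎

## 3 Upper bound

In this section we show that $O(\mathcal R_p(f,\varepsilon,k_\delta))$ evaluations suffice to check a guess of $f$. The algorithm does not know this number in advance.

### 3.1 Algorithm and main result

We describe the algorithm for the Lebesgue measure and a non-decreasing guess $g$. Lemma 2 below reduces the general case to this one.

The algorithm maintains a partition $\mathcal P$ of $[0,1]$ into closed cells $I=[x^-,x^+]$ with disjoint interiors, whose endpoints have been evaluated. A cell has *width* $w(I)=x^+-x^-$, *height* $h(I)=f(x^+)-f(x^-)$ and *observed mass* $\bar m(I)=w(I)h(I)^p$. Here $x^-$ and $x^+$ are points, and $f(x^\pm)$ are actual values of $f$. The *interpolant* of $\mathcal P$ is affine on each cell and agrees with $f$ at the endpoints. Its error, to the power $p$, is at most $\bar m(I)$ on the cell $I$.

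A tolerance $\rho\in(0,1)$ specifies which guesses must be accepted. We set
$$\eta=1-\rho,\qquad B=\lceil194+8(6\rho)^p\rceil,\qquad K=8\eta^{-2}\ln(1/\delta)\in(1,\infty].$$

The first routine makes all observed masses at most $a$. In each cell that is too large, it isolates a short interval around the point where $g$ crosses the mid-height of the box.

> **Algorithm 1: Refine$(a)$.**
>
> **Init:** Evaluate $f(0)$ and $f(1)$. Set $\mathcal P=\{[0,1]\}$, $W=0$ and $a_0=a/(4\cdot6^p)$.
>
> **While** some $I=[x^-,x^+]\in\mathcal P$ has $\bar m(I)>a$:
> 1. Set $h=h(I)$, $s=a/(4h^p)$ and $y=(f(x^-)+f(x^+))/2$. Note that $w(I)>4s$.
> 2. Let $z^*=\sup(\{0\}\cup\{x:g(x)\le y\})$, and let $z$ be the point of $[x^-+2s,\,x^+-2s]$ closest to $z^*$.
> 3. Evaluate $f$ at $z-s$ and $z+s$, and split $I$ into three cells at these points.
> 4. Raise an *alarm*, and increase $W$ by one, if either
>    - $z\le z^*$ and $f(z-s)\ge y+h/6$, or
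>    - $z\ge z^*$ and $f(z+s)\le y-h/6$.
> 5. If $Wa_0>(\rho\varepsilon)^p$, **reject**.
>
> **Output:** $\mathcal P$.

The second routine, $\mathrm{Test}(\mathcal P,\varphi,\eta)$, checks a function $\varphi$. It draws independent uniform points $X_I\in I$, one per cell, and *accepts* if
$$Z:=\sum_{I\in\mathcal P}w(I)\,|f(X_I)-\varphi(X_I)|^p\ \le\ (1-\eta/2)\,\varepsilon^p .$$

> **Algorithm 2: AuditBox$(g,\varepsilon,\delta,\rho)$.**
>
> **Init:** $r=1$.
>
> **Repeat:**
> 1. Run Refine$(\varepsilon^p/r)$ from scratch. If it rejects, **reject**. Otherwise let $t=|\mathcal P|$.
> 2. If $t\le3Br$, cut each cell into $3B$ equal parts, evaluate $f$ at the new points, and **output** the interpolant.
> 3. Otherwise, if $r=K$, let $\varphi$ be $g$ clipped to $[f(x^-),f(x^+)]$ inside each cell. **Output** $\varphi$ if $\mathrm{Test}(\mathcal P,\varphi,\eta)$ accepts, and **reject** if it does not.
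> 4. Otherwise, set $r\leftarrow\min\{K,\,2t/(3B)\}$.

Steps 2 and 3 correspond to the two terms in (1). For $\delta=0$, Step 3 is never executed and the algorithm is deterministic.

**Theorem 2.** *Let $\mu$ be any probability measure, let $g:[0,1]\to[0,1]$ be measurable, and let $\rho\in(0,1)$. For every $f\in\mathcal M$, AuditBox has the following properties.*

- *(a) It always stops within $C_{p,\rho}\,\mathcal R_p(f,\varepsilon,k_\delta)$ evaluations, where $C_{p,\rho}=48B^2\lceil16\eta^{-2}\rceil$.*
- *(b) The probability that it outputs a function $\hat f$ with $\|\hat f-f\|_p>\varepsilon$ is at most $\delta$.*
- *(c) If $\|f-g\|_p\le\rho\varepsilon$, the probability that it rejects is at most $\delta$.*

Two comments are in order.

*The constants.* For $\rho=1/6$ we have $B=202$, so $C_{p,\rho}$ is an absolute constant. We have not tried to optimize it.

*The cover cannot be read off the guess.* Take the Lebesgue measure and $g=0$, so that $\mathcal R_p(g,\varepsilon,k)=1$. Let $m\ge2$, $\theta=(1+2m/\rho)^{-1}$ and $\varepsilon\le\theta^m$. Let $f$ consist, from right to left, of steps of height $\theta^i$ and width $(\rho\varepsilon)^p/(m\theta^{ip})$ for $0\le i<m$, and let it vanish elsewhere. Then $\|f-g\|_p=\rho\varepsilon$.

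An open interval containing the closure of a step $i\ge1$ has mass at least $(\rho\varepsilon)^p(1/\theta-1)^p/m>\varepsilon^p$. Each of these $m-1$ closures therefore contains a node of any admissible cover, and $\mathcal R_p(f,\varepsilon,k)\ge(m-1)/2$. So the cost in (a) has to be that of $f$, and it can exceed that of $g$ by an unbounded factor.

### 3.2 Proof of Theorem 2

We rely on three lemmas, proved in Appendix B. The first is a change of variables.

**Lemma 2.** *Let $Q(u)=\inf\{x\in[0,1]:\mu([0,x])\ge u\}$ and $F=f\circ Q\in\mathcal M$. Norms and covering numbers involving $F$ refer to the Lebesgue measure.*

1. *$\mathcal R_p(F,\varepsilon,k)\le3\,\mathcal R_p(f,\varepsilon,k)$ for all $k\in[1,\infty]$.*
2. *The non-decreasing rearrangement $G$ of $g\circ Q$ satisfies $\|F-G\|_p\le\|f-g\|_p$.*
3. *Any $\hat F:[0,1]\to[0,1]$ can be converted, without evaluations, into $\hat f$ with $\|\hat f-f\|_p\le\|\hat F-F\|_p$.*

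In the next two lemmas, $\mu$ is the Lebesgue measure. Lemma 3 is the main step of the proof.

**Lemma 3.** *For all $f,g\in\mathcal M$ and $r\ge1$, Refine$(\varepsilon^p/r)$ makes at most $B\big(\mathcal N'_p(f,\varepsilon r^{-1/p})+r\big)$ evaluations. It does not reject if $\|f-g\|_p\le\rho\varepsilon$.*

**Lemma 4.** *Let $\kappa>0$. Suppose that $\bar m(I)\le\varepsilon^p/\kappa$ for every cell, and that $f(x^-)\le\varphi\le f(x^+)$ inside every cell.*

1. *If $\|f-\varphi\|_p^p>\lambda\varepsilon^p$ with $\lambda\ge1$, Test accepts with probability at most $e^{-\lambda\eta^2\kappa/8}$.*
2. *If $\|f-\varphi\|_p\le(1-\eta)\varepsilon$, Test fails to accept with probability at most $e^{-\eta^2\kappa/8}$.*

*Proof of Theorem 2.* For general $\mu$ and $g$, AuditBox is run on $F$ with the guess $G$, and its output is converted back. One evaluation of $F$ is one evaluation of $f$. By Lemma 2 it suffices to treat the Lebesgue measure and $g\in\mathcal M$, with the constant $C_{p,\rho}/3$.

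*Proof of (b).* Cutting a cell into $3B$ equal parts divides its contribution to the total observed mass by at least $3B$. An output of Step 2 therefore satisfies
$$\|\hat f-f\|_p^p\le\frac{t\,\varepsilon^p}{3Br}\le\varepsilon^p .$$
Step 3 is executed at most once, and Lemma 4(1) applies to it with $\kappa=K$, $\lambda=1$ and $e^{-\eta^2K/8}=\delta$.

*Proof of (c).* By Lemma 3, Refine never rejects. Clipping gives $|f-\varphi|\le|f-g|$ inside each cell, so Lemma 4(2) applies.

*Proof of (a).* Let $R=\mathcal R_p(f,\varepsilon,K)$. For finite $r\in[1,K]$ we have
$$\mathcal N'_p(f,\varepsilon r^{-1/p})\le R+r .$$
This follows from Lemma 1(2) if $R=\mathcal N_p(f,\varepsilon)$, and from monotonicity in $r$ otherwise.

Let $r_j$ be the parameter of the $j$-th call to Refine, and let $t_j$ be the number of cells when that call ends. The call makes $t_j+1$ evaluations, so Lemma 3 gives
$$t_j\le B(R+2r_j).\tag{3}$$
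If there is a further call, then $t_j>3Br_j$. By (3), $r_j<R$, so $t_j\le3BR$ and $r_{j+1}\le2R$. Consequently $r_j\le2R$ and $t_j\le5BR$ for all $j$.

Whenever $r_{j+1}<K$, we have $r_{j+1}=2t_j/(3B)>2r_j$. A call with $r_j=K$ is the last one. Hence the loop terminates, and all calls except possibly the last two satisfy $t_j=\frac32Br_{j+1}$. These values $r_{j+1}$ at least double each time, so they sum to at most $4R$. Thus
$$\sum_jt_j\le6BR+10BR=16BR .$$
The calls to Refine cost at most $32BR$ evaluations, and the final Step 2 or 3 costs at most $3B\cdot5BR$. The total is at most $16B^2R$.

Finally, $K\le16\eta^{-2}k_\delta$, so $R\le\lceil16\eta^{-2}\rceil\,\mathcal R_p(f,\varepsilon,k_\delta)$ by Lemma 1(1). ∎

## 4 Consequences and special cases

### 4.1 The price of certification on an arbitrary class

Let $\mathcal F\subseteq\mathcal M$ be nonempty. We compare a learner who may assume that $f\in\mathcal F$ with one who must be fast on $\mathcal F$ and correct on all of $\mathcal M$.

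- $\mathrm{Est}(\mathcal F,\varepsilon)$ is the least $q\ge1$ such that some algorithm making at most $q$ evaluations has error at most $\varepsilon$ with probability at least $1/2$, for each $f\in\mathcal F$.
- $\mathrm{Cert}(\mathcal F,\varepsilon,\delta)$ is the infimum of $\sup_{f\in\mathcal F}\mathbb E_f[\tau]$ over all $(\varepsilon,\delta)$-certified algorithms.

**Theorem 3.** *Let $R^*=\sup_{f\in\mathcal F}\mathcal R_p(f,\varepsilon,k_\delta)$. For every $\rho\in(0,1)$,*
$$\max\Big\{\frac{\mathrm{Est}(\mathcal F,\varepsilon)}4,\ \frac{R^*}{128}\Big\}\ \le\ \mathrm{Cert}(\mathcal F,\varepsilon,\delta)\ \le\ 3\,\mathrm{Est}(\mathcal F,\rho\varepsilon)+13\,C_{p,\rho}R^* .$$

*Proof.* Take a certified algorithm with $\sup_{\mathcal F}\mathbb E_f[\tau]=T$, and interrupt it after $\lfloor4T\rfloor$ evaluations. By Markov's inequality it still succeeds on $\mathcal F$ with probability at least $1-1/4-\delta\ge1/2$. Together with Theorem 1, this gives the lower bound.

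For the upper bound, let $\mathcal A$ attain $q=\mathrm{Est}(\mathcal F,\rho\varepsilon)$. Choose $L$ such that $(2/3)^L(\lceil\varepsilon^{-p}\rceil+1)\le1$. For $j=1,\dots,L$, run $\mathcal A$ with a fresh seed to get $g_j$, and then run AuditBox$(g_j,\varepsilon,\delta2^{-j},\rho)$. Stop at the first output.

If all $L$ attempts are rejected, interpolate $f\circ Q$ on the uniform grid with $\lceil\varepsilon^{-p}\rceil$ cells and convert the result by Lemma 2. The total observed mass of this grid is at most $\varepsilon^p$. By Theorem 2(b) and a union bound, the whole algorithm is $(\varepsilon,\delta)$-certified.

For $f\in\mathcal F$, each attempt produces an output with probability at least $\frac12\cdot\frac78>\frac13$. Since $k_{\delta2^{-j}}\le(1+j)k_\delta$, attempt $j$ costs at most $q+(1+j)C_{p,\rho}R^*$. Hence
$$\mathbb E_f[\tau]\le1+\sum_{j\ge1}(2/3)^{j-1}\big(q+(1+j)C_{p,\rho}R^*\big)=1+3q+12\,C_{p,\rho}R^* .\qquad∎$$

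For deterministic algorithms, take $\mathcal A$ deterministic and $\delta=0$. One attempt then suffices, and certification adds at most $C_{p,\rho}\,\mathcal N_p(f,\varepsilon)$ evaluations on each $f\in\mathcal F$. The logarithmic gap between the bounds of [1] therefore disappears once a good approximation is available, however it was obtained.

Taking $\mathcal F=\{f\}$ and $\rho=1/6$ answers the question of the introduction.

**Corollary 1.** *There is an absolute constant $C$ such that, for all $p,\mu,\varepsilon,\delta$ and all $f\in\mathcal M$,*
$$\tfrac1{128}\,\mathcal R_p(f,\varepsilon,k_\delta)\le\mathrm{Cert}(\{f\},\varepsilon,\delta)\le C\,\mathcal R_p(f,\varepsilon,k_\delta).$$

By Lemma 1(4), the deterministic cost of $f$ is at most of the order of its randomized cost raised to the power $1+1/p$. By Lemma 1(3), for fixed $\delta>0$ and the Lebesgue measure, this exponent is attained by every $f$ with $\mathcal J(f)>0$.

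The algorithm in Corollary 1 depends on $f$, and this is unavoidable. We always have $\mathcal R_p\le4\Phi(\varepsilon,k_\delta)$, whereas each algorithm needs order $1/\varepsilon$ evaluations on some function (Theorem 5 with $D\ge1/\varepsilon$). We now examine what a single algorithm can achieve.

### 4.2 Certifying every function with $o(1/\varepsilon)$ evaluations

By Lemma 2 we may again work with the Lebesgue measure. For $n$ a power of two, start from the uniform grid with $n$ cells and bisect cells until all observed masses are at most $n^{-(p+1)}$. Call the resulting partition $\mathcal P_n$, and its interpolant $f_n$.

> **Algorithm 3: DyadicAudit$(\varepsilon,\delta)$.**
>
> **For** $n=1,2,4,\dots$:
> 1. Build $\mathcal P_n$. If $n\ge1/\varepsilon$, **output** $f_n$.
> 2. If $\varepsilon^pn^{p+1}\ge32\ln(2/\delta)$, run $\mathrm{Test}(\mathcal P_n,f_n,1/2)$, and **output** $f_n$ if it accepts.

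The next lemma is proved in Appendix B.

**Lemma 5.** *For every $f\in\mathcal M$, we have $|\mathcal P_n|\le3pn$ and $\|f-f_n\|_p\le1/n$. Moreover, $n\|f-f_n\|_p\to0$ as $n\to\infty$.*

Let $n_\varepsilon(f)$ be the least power of two from which $\|f-f_n\|_p\le\varepsilon/2$ always holds. For general $\mu$, it is defined through $f\circ Q$.

**Theorem 4.** *For all $f\in\mathcal M$ and $\lambda\ge1$, DyadicAudit satisfies $\mathbb P_f(\|\hat f-f\|_p^p>\lambda\varepsilon^p)\le\delta^\lambda$. In particular it is $(\varepsilon,\delta)$-certified, and $\mathbb E_f\|\hat f-f\|_p^p\le2\varepsilon^p$. For an absolute constant $C$,*
$$\mathbb E_f[\tau]\le Cp\,\min\Big\{\frac1\varepsilon,\ n_\varepsilon(f)+\Big(\frac{k_\delta}{\varepsilon^p}\Big)^{1/(p+1)}\Big\}.\tag{4}$$
*For every fixed $f\in\mathcal M$ and $\delta>0$, we have $\mathbb E_f[\tau]=o(1/\varepsilon)$ as $\varepsilon\to0$.*

By contrast, under the Lebesgue measure every deterministic certified algorithm needs $\mathcal J(f)^2/(128\varepsilon)$ evaluations, by Theorem 1 and Lemma 1(3).

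*Proof.* An output of Step 1 has error at most $\varepsilon$, by Lemma 5. Number the tests $i=0,1,\dots$. Lemma 4 applies to test $i$ with $\eta=1/2$ and
$$\kappa=\varepsilon^pn^{p+1}\ge4^i\cdot32\ln(2/\delta).$$
The probability that some test accepts a function with $\|f-f_n\|_p^p>\lambda\varepsilon^p$ is thus at most $\sum_{i\ge0}(\delta/2)^{\lambda4^i}\le\delta^\lambda$. Integrating over $\lambda$ gives the bound on the expected error.

Stage $n$ costs at most $2|\mathcal P_n|+1\le7pn$ evaluations. The last stage has $n<2/\varepsilon$, so $\tau\le28p/\varepsilon$.

For $\delta>0$, let $\bar n$ be the least power of two with $\bar n\ge n_\varepsilon(f)$ and $\varepsilon^p\bar n^{p+1}\ge32\ln(2/\delta)$. By Lemma 4(2), each stage $n\ge\bar n$ that is reached fails to stop with probability at most $\delta/2\le1/8$. Therefore
$$\mathbb E_f[\tau]\le7p\,\bar n\Big(2+\sum_{i\ge1}2^i8^{-i}\Big)\le17p\,\bar n .$$
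This proves (4). The last claim follows because $n_\varepsilon(f)=o(1/\varepsilon)$ by Lemma 5. ∎

### 4.3 The exact rate for piecewise-regular functions

In this subsection $\mu$ is the Lebesgue measure. Let $\mathcal S_D$ be the set of $f\in\mathcal M$ for which $(0,1)$ can be cut at $D$ or fewer points into open intervals, on each of which $f$ has a 1-Lipschitz derivative. It contains the piecewise-$C^2$ functions of [1, Theorem 5] with at most $D$ $C^1$-singularities.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all integers $D\ge2$,*
$$c\,\Phi(\varepsilon,D+k_\delta)\ \le\ \mathrm{Cert}(\mathcal S_D,\varepsilon,\delta)\ \le\ Cp\,\Phi(\varepsilon,D+k_\delta).$$
*The upper bound is attained by DyadicAudit, which does not know $D$.*

A confidence level $1-\delta$ thus costs as much as $\ln(1/\delta)$ additional singularities. For $D\approx\varepsilon^{-\alpha}$ and $\ln(1/\delta)\le D$, the rate is $\varepsilon^{-1+(\frac{1-\alpha}{1+p})_+}$. In [1] this rate describes, up to logarithms, the time at which the error falls below $\varepsilon$ without the algorithm knowing it. Here it is the expected stopping time.

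*Proof.* *Upper bound.* At most $2D+2$ cells of $\mathcal P_n$ contain $0$, $1$ or a cut point. On the other cells, $|f-f_n|\le n^{-2}/8$. Hence
$$\|f-f_n\|_p\le n^{-2}/8+\big((2D+2)\,n^{-(p+1)}\big)^{1/p}.$$
Both terms are at most $\varepsilon/4$ when $n\ge4(D/\varepsilon^p)^{1/(p+1)}$; for the first, note that this threshold exceeds $\varepsilon^{-1/2}$. So $n_\varepsilon(f)\le8(D/\varepsilon^p)^{1/(p+1)}$, and (4) applies.

*Lower bound.* Take a certified algorithm and let $T=\sup_{\mathcal S_D}\mathbb E_f[\tau]$. Theorem 1 and Lemma 1(3), applied to the identity, give $T\ge\Phi(\varepsilon,k_\delta)/128$. Since $\Phi$ is subadditive in its second argument and $T\ge1$, it remains to prove that $T>M/64$, where $M=\lfloor\Phi(\varepsilon,D)/8\rfloor$. We may assume $M\ge1$. Suppose that $T\le M/64$.

We randomize the construction of [1, Proposition 6]. Let $r=\min\{M,\lfloor D/2\rfloor\}$. Choose uniformly a set $S$ of $r$ cells among the $M$ cells $(\frac{i-1}M,\frac iM)$. On each cell of $S$, let $f$ be the constant $\frac{i-1}M$ or $\frac iM$, according to a fair coin. Elsewhere let $f(x)=x$. Then $f\in\mathcal S_D$.

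Let $q=\lfloor M/8\rfloor$. By Markov's inequality, $\tau>q$ has probability at most $1/8$. List the distinct cells visited by the first $q$ evaluations, and pad the list to length $q$ with the unused cells of smallest index. For a fixed seed, each entry is determined by the contents of the previous entries. By exchangeability, the list contains on average $qr/M\le r/8$ cells of $S$. It thus contains more than $r/2$ of them with probability at most $1/4$.

So, with probability at least $5/8$, the run stops and leaves at least $r/2$ cells of $S$ unvisited. On this event, reverse the coins of all unvisited cells of $S$. For a fixed seed, this pairs up equally likely functions with identical runs. The distance between paired functions, to the power $p$, is at least $\frac r2M^{-(p+1)}$. This exceeds $(2\varepsilon)^p$ in both cases:

- if $r=M$, it is at least $(8\varepsilon)^p/2$, because $M\le1/(8\varepsilon)$;
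- if $r=\lfloor D/2\rfloor\ge D/3$, it is at least $8^{p+1}\varepsilon^p/6$, because $(8M)^{p+1}\le D/\varepsilon^p$.

The algorithm therefore fails on at least one function of each pair. Its average failure probability is at least $5/16>\delta$, a contradiction. ∎

### 4.4 Side problem: integral estimation

Call an integration algorithm $(\varepsilon,\delta)$-certified if, for every $f\in\mathcal M$, it stops almost surely and its output is within $\varepsilon$ of $\int f\,d\mu$ with probability at least $1-\delta$.

**Corollary 2.** *For every $f\in\mathcal M$, the infimum of $\mathbb E_f[\tau]$ over certified integration algorithms equals $\mathcal R_1(f,\varepsilon,k_\delta)$ up to absolute constants.*

*Proof.* For the upper bound, integrate the output of Corollary 1 with $p=1$. For the lower bound, the proof of Theorem 1 applies unchanged: since $f_S^+\ge f_S^-$, their integrals differ by $\|f_S^+-f_S^-\|_1>2\varepsilon$. ∎

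For the Lebesgue measure and $\delta=1/4$, DyadicAudit also gives a quadrature rule with expected error at most $2\varepsilon$ on all of $\mathcal M$, and expected cost $O(\sqrt{D/\varepsilon})$ on $\mathcal S_D$. In comparison, the certificate of Stochastic GreedyBox [1] on $f(x)=x$ is at least $t^{-3/2}/2$ after $t$ rounds, so that algorithm needs order $\varepsilon^{-2/3}$ evaluations there.

## 5 Conclusion and future works

The two covering numbers of [1] are the two ends of one scale. The number $\mathcal N'_p$ is the cost of a function at constant confidence, $\mathcal N_p$ is its cost when no failure is allowed, and (1) gives all intermediate levels. The same quantity is the extra cost of certification on any class of monotone functions.

Several questions remain. Theorem 3 compares the accuracies $\varepsilon$ and $\rho\varepsilon$, and we do not know the optimal dependence on $\rho$ as $\rho\to1$. For smooth $f$, it would be interesting to find the limit of $\varepsilon^{p/(p+1)}\mathrm{Cert}(\{f\},\varepsilon,\delta)$, if it exists. Finally, Refine relies on the total order of the interval, and we do not know whether Theorem 3 has a logarithm-free analogue in several variables.

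## Appendix A: Elementary properties of box-covers

*Proof of Lemma 1.*

(1) Consider a cell $(u,v)$, and let $y_0=f(u^+)$ and $h=f(v^-)-y_0$. Cut it at the points
$$\sup\big(\{u\}\cup\{x\in(u,v):f(x)\le y_0+ih/j\}\big),\qquad1\le i<j .$$
This gives at most $j$ open intervals, on each of which $f$ varies by at most $h/j$. Their masses sum to at most $m_f(u,v)/j^p$, which proves both inequalities. The claim on $\mathcal R_p$ follows because $j^{1/p}\le j$.

(2) This is the argument of [4] and [1, Lemma 8]. Take a cover attaining $\mathcal N_p(f,\varepsilon)$. Cut each cell of mass $m$ into at most $\lfloor km/\varepsilon^p\rfloor+1$ pieces, at equally spaced conditional quantiles of $\mu$. Each piece has mass at most $\varepsilon^p/k$, and at most $k$ nodes are added.

(3) Since $\mathcal N_p(f,1)=1$, item (1) gives $\mathcal N_p(f,\varepsilon)\le\lceil1/\varepsilon\rceil$. Next, cut $(0,1)$ at $j-1$ levels as in (1), and also at the quantiles of $\mu$ of orders $i/j$. This gives fewer than $2j$ cells, each of mass at most $j^{-(p+1)}$. The choice $j=\lceil(k/\varepsilon^p)^{1/(p+1)}\rceil$ completes the upper bound.

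For the Lebesgue measure, Hölder's inequality and $\int_u^vf'\le f(v^-)-f(u^+)$ give $\int_u^v(f')^{p/(p+1)}\le m_f(u,v)^{1/(p+1)}$. So $\mathcal J(f)\le1$, and every cover with masses $m_1,\dots,m_n$ satisfies
$$\mathcal J(f)\le\sum_im_i^{1/(p+1)}\le n^{p/(p+1)}\Big(\sum_im_i\Big)^{1/(p+1)}.$$
The first inequality yields $\mathcal N'_p(f,\varepsilon k^{-1/p})\ge\mathcal J(f)(k/\varepsilon^p)^{1/(p+1)}$. The two together yield $\mathcal N_p(f,\varepsilon)\ge\mathcal J(f)^{1+1/p}/\varepsilon$.

(4) There is nothing to prove if $R=\mathcal N_p(f,\varepsilon)$. Otherwise some cover of size $R$ has total mass at most $R\varepsilon^p/k\le(j\varepsilon)^p$, where $j=\lceil(R/k)^{1/p}\rceil$. Apply (1). ∎

## Appendix B: Omitted proofs

### B.1 Proof of Lemma 2

The function $Q$ is non-decreasing, and $Q(U)$ has law $\mu$ when $U$ is uniform on $[0,1]$.

(1) Take a cover $(c_i)$ of size $n$. The $2n+1$ sets $Q^{-1}(\{c_i\})$ and $Q^{-1}((c_{i-1},c_i))$ are intervals that partition $[0,1]$. The function $F$ is constant on those of the first kind. Those of the second kind have length $\mu((c_{i-1},c_i))$, and their interiors have mass at most $m_f(c_{i-1},c_i)$. The nonempty interiors thus form a cover for $F$ of size at most $3n$, with no larger total or maximal mass.

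(2) Replacing a bounded measurable function on $[0,1]$ with its non-decreasing rearrangement does not increase its $L^p$ distance to any non-decreasing function [12, Proposition 1]. Hence $\|F-G\|_p\le\|F-g\circ Q\|_p=\|f-g\|_p$.

(3) Set $\hat f(x)=\mathbb E[\hat F(U)\mid Q(U)=x]$. Since $F(U)=f(Q(U))$, the conditional Jensen inequality gives the claim. ∎

### B.2 Proof of Lemma 3

Let $a=\varepsilon^p/r$. We bound the number of splits made up to an arbitrary moment of the run, which also proves termination.

*Step 1: alarms reveal disjoint portions of the error.* In any split, $g\le y$ on $[0,z^*)$ and $g>y$ on $(z^*,1]$. An alarm of the first kind thus implies $f-g\ge h/6$ on $(z-s,z)$. An alarm of the second kind implies $g-f\ge h/6$ on $(z,z+s)$. In both cases,
$$\int_{z-s}^{z+s}|f-g|^p\ \ge\ s\,(h/6)^p=a_0 .$$
The middle cell $[z-s,z+s]$ has observed mass at most $2sh^p=a/2$, so it is never split. The middle cells of different splits therefore have disjoint interiors, and $Wa_0\le\|f-g\|_p^p$. This proves that there is no rejection when $\|f-g\|_p\le\rho\varepsilon$. Whatever $g$ is, the rejection rule ensures that
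$$W\le\frac{(\rho\varepsilon)^p}{a_0}+1=4(6\rho)^pr+1.\tag{5}$$

*Step 2: the tree of heavy cells has few leaves.* The cells created so far form a ternary tree. Call a cell *heavy* if $\bar m(I)>a_0$. Every split cell is heavy. So, once a split has occurred, the heavy cells form a subtree containing the root. Let $\Lambda$ be its number of leaves.

Take a cover attaining $\mathcal N'_p(f,a_0^{1/p})$. A closed cell containing none of its nodes lies inside one of its open cells, and so is not heavy. The $\Lambda$ leaves have disjoint interiors. Hence each interior node belongs to at most two leaves, and each of $0$ and $1$ to at most one. Since $a_0^{1/p}\ge a^{1/p}/24$, Lemma 1(1) gives
$$\Lambda\le2\,\mathcal N'_p(f,a_0^{1/p})\le48\,\mathcal N'_p(f,a^{1/p}).\tag{6}$$

*Step 3: charging the splits.* Consider a split cell $[x^-,x^+]$, with parameters $h,s,y,z$. Its three children have width at least $s$, so any child of height greater than $h/6$ is heavy. The three heights sum to $h$, so at least one child is heavy. There are three cases.

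- *At least two children are heavy.* The cell is a branching vertex of the heavy tree. There are at most $\Lambda-1$ such cells.
- *Exactly one child is heavy, and it has not been split.* That child is a leaf of the heavy tree. There are at most $\Lambda$ such cells.
- *Exactly one child is heavy, and it has been split.* We claim that an alarm was raised, so that there are at most $W$ such cells.

In the third case the two other children have height at most $h/6$, so the heavy child has height at least $2h/3$. Its observed mass exceeds $a$ and its height is at most $h$, so its width exceeds $4s$. In particular it is not the middle child.

Suppose it is the left child. Then $z>x^-+2s$, which forces $z\le z^*$ by the definition of $z$. Moreover,
$$f(z-s)\ge f(x^-)+2h/3=y+h/6 .$$
This is an alarm of the first kind. Symmetrically, the right child gives an alarm of the second kind. This proves the claim.

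The number of splits is therefore at most $2\Lambda-1+W$. Each split costs two evaluations, and so does the initialization. By (5) and (6), the number of evaluations is at most
$$2+192\,\mathcal N'_p(f,a^{1/p})+8(6\rho)^pr\ \le\ B\big(\mathcal N'_p(f,a^{1/p})+r\big).\qquad∎$$

### B.3 Proof of Lemma 4

Inside a cell $I$ we have $|f-\varphi|\le h(I)$. Hence $Y=\kappa Z/\varepsilon^p$ is a sum of independent $[0,1]$-valued variables, with mean $\nu=\kappa\|f-\varphi\|_p^p/\varepsilon^p$ and variance at most $\nu$. The test accepts when $Y\le(1-\eta/2)\kappa$.

(1) If $\nu>\lambda\kappa$, acceptance implies $Y\le(1-\eta/2)\nu$. By Chernoff's bound this has probability at most $e^{-\eta^2\nu/8}\le e^{-\lambda\eta^2\kappa/8}$.

(2) Here $\nu\le(1-\eta)^p\kappa\le(1-\eta)\kappa$, so a failure to accept implies $Y-\nu>\eta\kappa/2$. By Bernstein's inequality this has probability at most
$$\exp\Big(-\frac{(\eta\kappa/2)^2}{2(\nu+\eta\kappa/6)}\Big)\le e^{-\eta^2\kappa/8}.\qquad∎$$

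### B.4 Proof of Lemma 5

*Size.* A bisected cell of width $2^{-i}/n$ has height greater than $2^{i/p}/n$. The heights of cells of a given width sum to at most $1$, so at most $n2^{-i/p}$ of them are bisected. Hence
$$|\mathcal P_n|\le n+\frac n{1-2^{-1/p}}\le3pn .$$

*Error.* Every cell of $\mathcal P_n$ satisfies $\bar m(I)\le n^{-p}\,\bar m(I)^{1/(p+1)}$. By Hölder's inequality, any family $\mathcal Q\subseteq\mathcal P_n$ of total width $\ell$ satisfies
$$\sum_{I\in\mathcal Q}\int_I|f-f_n|^p\le n^{-p}\sum_{I\in\mathcal Q}w(I)^{\frac1{p+1}}h(I)^{\frac p{p+1}}\le n^{-p}\,\ell^{1/(p+1)}.\tag{7}$$
Taking $\mathcal Q=\mathcal P_n$ gives $\|f-f_n\|_p\le1/n$.

*The limit.* Fix $\theta>0$. Let $U_n$ be the union of the cells of $\mathcal P_n$ on which $\sup|f-f_n|>\theta/n$.

Suppose that $f$ is differentiable at $x$. For large $n$, $f$ is within $\theta/(2n)$ of its tangent line at $x$ on every cell containing $x$, because these cells have width at most $1/n$. The same holds for $f_n$, which is affine on each cell and agrees with $f$ at its endpoints. So $x\notin U_n$ for large $n$.

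A monotone function is differentiable almost everywhere, so $\mathrm{Leb}(U_n)\to0$ by dominated convergence. By (7),
$$n^p\|f-f_n\|_p^p\le\theta^p+\mathrm{Leb}(U_n)^{1/(p+1)}.$$
Letting $n\to\infty$ and then $\theta\to0$ completes the proof. ∎
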